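# An Entropy Threshold for the Nondeterminism of Symbolic Models of Generic Nonlinear Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models of unstable Networked Control Systems (NCS) are nondeterministic, and we ask how much nondeterminism they need. We consider an $n$-dimensional $C^1$ plant $\dot x=f(x,u)$ on a compact convex region, with bounded delays and quantized inputs. Let $h$ be its largest rate of volume growth per network iteration. We first construct, for every integer $d>e^h$ and every precision $\varepsilon$, a symbolic model with $O(\varepsilon^{-n})$ transitions and at most $d$ successors for each state, input and delay. It approximates the NCS in the sense of input-preserving (alternating) approximate simulation. We then prove a converse for a set of plants that is open and dense in the uniform topology of $f$ and $\partial_xf$: every model in this sense needs $d\ge e^h$ once the precision and the input quantization are fine enough. We finally show that, with a sensor-side encoder and a bandwidth above an explicit bound, a single packet length serves all precisions.

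## 1. Introduction

In a Networked Control System (NCS), measurements and commands cross a digital network that quantizes and delays them. Symbolic models replace such a loop by a finite system on which logical specifications can be enforced algorithmically. The main theorem of Borri, Pola and Di Benedetto [1] provides, for a possibly unstable NCS $\Sigma$ with a suitable incremental Lyapunov function, a symbolic model $S_*$ such that
$$S_*\preceq^{\rm alt}_\varepsilon S(\Sigma)\preceq_\varepsilon S_*. \tag{1}$$
Later work treats dynamic controllers [2] and derives models of the NCS from models of the plant [3]. In [4] the shape of grid cells is optimized to reduce the number of successors, but the predicted number is still about $2^n$ or more for short sampling times. Lower bounds on the number of states of abstractions of autonomous systems appear in [5]. Two limitations of (1) remain:

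- (i) The model in [1] has at least $2^{nN}$ successors for a delay of $N$ samples, away from the boundary of the state set. None of the above works determines how many are necessary.
- (ii) A sensor packet in [1] has at least $n\log_2(1/\varepsilon)-O(1)$ bits. On a given network the delays therefore diverge as $\varepsilon\to0$.

This paper addresses both, for $C^1$ plants on compact convex regions and for relations that match equal inputs, as the relation constructed in [1] does.

- (i′) We obtain (1) with $\lfloor e^h\rfloor+1$ successors, where $h$ is a volume growth rate, and without a Lyapunov function (Theorem 5.3). For an open and dense set of plants, $\lceil e^h\rceil$ successors are necessary at fine precision and fine input quantization (Theorem 6.6). The two numbers agree unless $e^h$ is an integer.
- (ii′) We show that robustly enforceable $\omega$-regular specifications can be met, from a known initial symbolic state, by sending only the delay and the index of the successor (Theorem 7.1). Above an explicit bandwidth, the packet length and the delays do not depend on $\varepsilon$ (Proposition 7.2).

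The rate $h$ is the singular value expression for the restoration entropy of Matveev and Pogromsky [6], maximized over inputs and delays. Berger and Jungers [7] identified the analogous quantity as the minimal data rate for observing switched linear systems. For the upper bound in (i′) we turn the block coding idea of these works into a finite transition system. For (ii′) we follow the robust completeness argument of Liu [8].

The main work lies in the lower bound. For an unperturbed autonomous system, estimation at a fixed precision is governed by topological entropy, which can be smaller than restoration entropy [6, 9]. We prove that the inputs generically force the larger value, although no disturbance acts and no robustness is demanded of the model. The proof draws on the volume argument of [10], the use of periodic trajectories with controllable linearization in [11], and a cone argument as in [12]. It combines them with a closing construction that exploits the input variable.

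## 2. Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $B(z,r)$ for a closed ball. Using the infinity norm, as [1] does, changes precisions by at most a factor $\sqrt n$. We set $[a;b]=[a,b]\cap\mathbb Z$. Logarithms are natural unless indicated, and $\log0=-\infty$. A set $V\subseteq U$ is *$\mu$-dense* if every point of $U$ is within $\mu$ of $V$.

Let $M$ be an $n\times n$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$ and eigenvalues ordered by $|\lambda_1|\ge\dots\ge|\lambda_n|$. We denote by $\wedge M$ the direct sum of its exterior powers of orders $1,\dots,n$. The map $M\mapsto\wedge M$ is multiplicative. The norm and the spectral radius of $\wedge M$ are
$$|{\wedge M}|=\max_{j\in[1;n]}\sigma_1\cdots\sigma_j,\qquad \varrho(M)=\max_{j\in[1;n]}|\lambda_1\cdots\lambda_j|.$$

## 3. Networked Control Systems

We use the network scheme of [1]. The plant is $\dot x=f(x,u)$. Its operating region $X\subset\mathbb R^n$ and its input range $U\subset\mathbb R^m$ are compact and convex with nonempty interior. We take $f$ in the space $\mathcal P$ of compactly supported $C^1$ maps $\mathbb R^n\times\mathbb R^m\to\mathbb R^n$, with norm
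$$\|f\|=\sup|f|+\sup|\partial_xf|. \tag{2}$$
Compact support costs no generality: a forward complete plant can be cut off far away without changing any network iteration that starts in $X$.

The sampling time is $\tau$, and $F_u$ denotes the time-$\tau$ map under the constant input $u$. It is a diffeomorphism, and $L=e^{\tau\|f\|}$ is a Lipschitz constant for $F_u$ and $F_u^{-1}$. The controller chooses inputs from a finite nonempty set $V\subset U$. In [1], $V=U\cap\mu_u\mathbb Z^m$, which becomes arbitrarily dense as $\mu_u\to0$. Each input is held for a number of samples that the network chooses in $\mathcal N=[N_{\min};N_{\max}]$, where $N_{\min}\ge1$. These data define the NCS $\Sigma$.

A *letter* is a pair $a=(v,N)\in U\times\mathcal N$, and we set $G_a=F_v^N$. For a word $w=a_1\cdots a_k$ with $a_t=(v_t,N_t)$, let $G_w=G_{a_k}\circ\dots\circ G_{a_1}$. The *samples* of a pair $(p,w)$, with $p\in\mathbb R^n$, are the points
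$$F_{v_t}^i\big(G_{a_1\cdots a_{t-1}}(p)\big),\qquad t\in[1;k],\ i\in[1;N_t].$$
The pair *lies in* $(X',U')$ if its samples belong to $X'$ and its inputs to $U'$. It is *interior* if it lies in $(\operatorname{int}X,\operatorname{int}U)$.

## 4. Systems, Approximate Simulation and Branching

A *system* consists of states, initial states, inputs, transitions $s\xrightarrow{u}s'$ and an output map. It is *symbolic* if it has finitely many states and inputs. Our outputs are *bursts*, that is, finite nonempty sequences in $\mathbb R^n$. The distance between two bursts is the largest distance between corresponding entries if their lengths agree, and $+\infty$ otherwise.

**Definition 4.1** (after [1]). The states of $S(\Sigma)$ are the pairs $(y,v)$ of a burst $y$, which is the output, and a held input $v\in V$. The set of initial states is $X\times V$. If all entries of $y$ lie in $X$ and $x$ is the last one, then for all $u\in V$ and $N\in\mathcal N$ there is a transition $(y,v)\xrightarrow{u}(y',u)$ with
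$$y'=\big(F_v(x),\dots,F_v^{N-1}(x),\,F_u(F_v^{N-1}(x))\big). \tag{3}$$

We record the held input, which [1] leaves implicit. We also keep the transitions that leave $X$, so that a model has to account for them. Dropping them, as [1] does, affects neither of our bounds, because the lower bound uses only runs inside $X$.

The *refresh point* of $(y,v)$ is $p=F_v^{-1}(x)$, the plant state at which $v$ took effect. Consider a run with states $s_t=(y_t,v_{t+1})$, refresh points $p_t$ and letters $a_t=(v_t,N_t)$. By (3),
$$p_t=G_{a_t}(p_{t-1}),\quad y_0=F_{v_1}(p_0),\quad y_t=\big(F_{v_t}^2(p_{t-1}),\dots,F_{v_t}^{N_t}(p_{t-1}),F_{v_{t+1}}(p_t)\big). \tag{4}$$
In particular, if $s_t$ has a successor then $(p_0,a_1\cdots a_t)$ lies in $(X,V)$.

**Definition 4.2.** A symbolic system $S_*$ with input set $V$ is an *$\varepsilon$-model* of $\Sigma$ if there is a relation $\mathcal R$ between its states and those of $S(\Sigma)$ such that:

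- (a) every initial state of either system is related to an initial state of the other;
- (b) related states have outputs at distance at most $\varepsilon$;
- (c) if $(q,s)\in\mathcal R$ and $s\xrightarrow{u}s'$, then $q\xrightarrow{u}q'$ for some $q'$ with $(q',s')\in\mathcal R$.

These conditions make $\mathcal R$ an alternating $\varepsilon$-approximate simulation and $\mathcal R^{-1}$ an $\varepsilon$-approximate simulation, so they imply (1). The same input appears on both sides of (c), as in the proof of (1) in [1]. A remote controller can therefore apply its symbolic decision without knowing the exact plant state.

**Definition 4.3.** The *branching* of $S_*$ is the maximum, over all $q$, $u$ and $N$, of the number of $u$-successors of $q$ whose output has length $N$. The least branching of an $\varepsilon$-model of $\Sigma$ is denoted by $d_{\min}(V,\varepsilon)$.

Since $S(\Sigma)$ has at most one successor for each input and delay, branching measures the nondeterminism added by the abstraction.

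## 5. Symbolic Models for NCS

In this section we construct models whose branching is governed by the following rate.

**Definition 5.1.** For compact $X'\subseteq X$ and $U'\subseteq U$, let $m_k$ be the supremum of $|{\wedge DG_w(p)}|$ over the pairs $(p,w)$ of length $k$ lying in $(X',U')$, with $\sup\varnothing=0$. The *expansion rate* is
$$h(X',U')=\lim_{k\to\infty}\tfrac1k\log m_k=\inf_{k\ge1}\tfrac1k\log m_k.$$
We write $h=h(X,U)$.

The limit exists because $m_{k+l}\le m_km_l$. The rate is monotone in both arguments, and Gronwall's inequality gives $h\le n\tau N_{\max}\|f\|$.

Let $Z_\mu=(\mu/\sqrt n)\mathbb Z^n$. Every point of $\mathbb R^n$ is within $\mu/2$ of $Z_\mu$.

**Lemma 5.2.** *Let $d>e^{h(X,V)}$ be an integer. There are $T\ge1$ and $\bar\mu>0$ such that, for all $\mu\le\bar\mu$, all $z\in\mathbb R^n$ and all words $W$ of length $T$, the set*
$$\{G_W(p):\ p\in B(z,\mu),\ (p,W)\text{ lies in }(X,V)\} \tag{5}$$
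*is covered by at most $d^T$ balls of radius $\mu$ with centres in $Z_\mu$.*

*Proof.* For invertible $M$ put $\nu(M)=\prod_i\lceil8\sqrt n\,\sigma_i\rceil$. Then
$$\nu(M)\le(8\sqrt n+1)^n\max\{1,|{\wedge M}|\},$$
and $\nu(M)=1$ if $|{\wedge M}|\le1/(8\sqrt n)$. We use the first fact when $d\ge2$ and the second when $d=1$. They give $T$ such that $\nu(DG_W(p))\le d^T$ for all pairs of length $T$ lying in $(X,V)$. Choose $\bar\mu$ so that $|DG_W(p)-DG_W(p')|\le1/8$ whenever $|p-p'|\le2\bar\mu$, for each of the finitely many words concerned.

If (5) is nonempty, fix a point $p^\circ$ satisfying its conditions and let $M=DG_W(p^\circ)$. Then $G_W(B(z,\mu))$ is within $\mu/4$ of the ellipsoid $G_W(p^\circ)+MB(0,2\mu)$. This ellipsoid lies in a box with sides $4\mu\sigma_i$. Cut the box into $\nu(M)$ boxes with sides at most $\mu/(2\sqrt n)$. Each is within $\mu/4$ of its centre, and each centre is within $\mu/2$ of $Z_\mu$. The three errors add up to $\mu$. ∎

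We can now state the first main result.

**Theorem 5.3.** *Let $f\in\mathcal P$, let $V\subset U$ be finite, and let $d>e^{h(X,V)}$ be an integer. There is a constant $c$ such that, for every $\varepsilon\in(0,1]$, the NCS $\Sigma$ has an $\varepsilon$-model with branching at most $d$ and with at most $c\,\varepsilon^{-n}$ states and transitions.*

*Proof.* Take $T$ and $\bar\mu$ from Lemma 5.2, and put $\mu=\varepsilon\min\{\bar\mu,L^{-2TN_{\max}}\}$. For each $z$ and $W$, fix an ordered list $\Lambda(z,W)$ of the centres covering (5). For the empty word set $\Lambda(z,\varnothing)=(z)$.

*Labels.* Consider a run of $S(\Sigma)$ with $k=jT+i$ transitions, $0\le i<T$, in the notation of (4). Let $W_0=\varnothing$ and $W_l=a_{(l-1)T+1}\cdots a_{lT}$. Let $z_{-1}=z_0$ be a nearest point of $Z_\mu$ to $p_0$, chosen by a fixed rule.

For $l\ge1$ with $lT<k$, the pair $(p_{(l-1)T},W_l)$ lies in $(X,V)$. We may therefore define $z_l$ recursively as the first entry of $\Lambda(z_{l-1},W_l)$ within $\mu$ of $p_{lT}$. For these $l$ and for $l=0$, write the position of $z_l$ in $\Lambda(z_{l-1},W_l)$ as a string $c_l$ of $T$ digits in base $d$. The *label* of the run is
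$$q=\big(z_{j-1},\ W_j,\ a_{jT+1}\cdots a_k,\ \text{the first $i$ digits of }c_j,\ v_{k+1}\big), \tag{6}$$
where the third and fourth entries are empty if $i=0$.

*The model.* The states of $S_*$ are the labels of finite runs, and its initial states are the labels of runs of length zero. We put $q\xrightarrow{u}q'$ if some run with label $q$ has a one-step extension under $u$ with label $q'$. The output of (6) is the last burst produced by the formulas (4) from the point $z_{j-1}$, the word $W_ja_{jT+1}\cdots a_k$ and the final input $v_{k+1}$.

*The relation.* Relate the label of each run to the last state of that run. Conditions (a) and (c) hold by construction. The true output is obtained by the same computation as the output of $q$, started from $p_{\max\{j-1,0\}T}$ in place of $z_{j-1}$. These two points are within $\mu$ of each other, and at most $2TN_{\max}$ maps $F_v$ are applied. This gives (b).

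*Branching.* Given $q$, $u$ and $N$, the next letter is $(v_{k+1},N)$. If $i<T-1$, the next label is determined by the next digit of $c_j$. If $i=T-1$, that digit completes $c_j$ and identifies $z_j$ in $\Lambda(z_{j-1},W_j)$. The next label is then $(z_j,W_{j+1},\varnothing,\varnothing,u)$. In both cases there are at most $d$ successors.

*Size.* The first entry of (6) is a point of $Z_\mu$ within $\mu$ of the bounded set $\bigcup_{v\in V}F_v^{-1}(X)$, so it takes $O(\varepsilon^{-n})$ values. The other entries range over a finite set independent of $\varepsilon$. Each state has at most $d\,|V|\,|\mathcal N|$ outgoing transitions. ∎

The order $\varepsilon^{-n}$ is optimal, since the initial outputs of any $\varepsilon$-model form an $\varepsilon$-net of $X$. If $h<\log2$, two successors suffice in every dimension. By comparison, the transition rule of [1] accepts at each sample all grid points within one grid step, in the infinity norm, of the nominal successor. There are at least $2^n$ of them, hence at least $2^{nN}$ successors away from the boundary of $X$.

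**Remark 5.4.** The construction also covers the merely Lipschitz plants of [1]. If $f$ is $\ell$-Lipschitz in $x$, then (5) lies in a ball of radius $e^{\ell\tau N_{\max}T}\mu$. Lemma 5.2 and Theorem 5.3 therefore hold for every integer $d>e^{n\ell\tau N_{\max}}$, again without a Lyapunov function.

## 6. Lower Bounds on Branching

In this section $X$, $U$, $\tau$ and $\mathcal N$ are fixed, while $f$, $V$ and $\varepsilon$ vary.

A converse to Theorem 5.3 cannot hold for every plant. Take $\dot x=ax$ on $[-1,1]$ with $a>0$, so that $h=a\tau N_{\max}$. Let $\kappa=e^{a\tau/K}$ for a large integer $K$. The cells $\pm[\kappa^i,\kappa^{i+1})$ are mapped exactly onto one another. A point leaving $(-\kappa^{-J},\kappa^{-J})$ lands in one of $2KN_{\max}$ cells. A model can signal the exit by one binary choice, and then reveal the cell by $\lceil\log_2(2KN_{\max})\rceil$ further binary choices while recording the delays. For large $J$ the samples stay within $\varepsilon$ of zero in the meantime. Branching two thus suffices, however large $a$ is.

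When the inputs act on the plant, they can keep the state in the region where it expands. The following notion captures this.

**Definition 6.1.** A pair $(p,w)$ of length $k\ge2$ is *regular* if the derivative of $G_w(p)$ with respect to $(v_2,\dots,v_k)$ has rank $n$. A *cycle* is an interior pair with $G_w(p)=p$. Its *exponent* is $\frac1k\log\varrho(DG_w(p))$.

**Proposition 6.2.** *Let $d\ge1$ be an integer, and suppose that $f$ has a regular cycle with exponent greater than $\log d$. Then there are a neighbourhood $\mathcal O$ of $f$ and $\mu_0,\varepsilon_0>0$ such that $d_{\min}(V,\varepsilon)>d$ for every plant in $\mathcal O$, every finite $\mu_0$-dense $V$ and every $\varepsilon\le\varepsilon_0$.*

*Proof.* Let $(\bar p,\bar w)$ be the cycle, $k$ its length, and $M=DG_{\bar w}(\bar p)$.

*Step 1: a cone.* Split $\mathbb R^n=E\oplus E'$ into the invariant subspaces of $M$ for the eigenvalues of modulus greater than $1$ and at most $1$. Let $\pi,\pi'$ be the projections. Then $|\det M|_E|=\varrho(M)>d^k$. Fix $\Gamma$ with $d^k<\Gamma<\varrho(M)$.

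Choose norms $|\cdot|_*$ on $E$ and $E'$ in which the least expansion of $M$ on $E$ exceeds its norm on $E'$. Let $\mathcal C=\{\xi:|\pi'\xi|_*\le|\pi\xi|_*\}$. By compactness, $M$ has an open convex neighbourhood $\mathcal M$ such that each $M'\in\mathcal M$ satisfies
$$M'(\mathcal C\setminus\{0\})\subseteq\mathcal C\setminus\{0\},\qquad |\det(\pi M'(I+J))|\ge\Gamma \tag{7}$$
for every linear $J:E\to E'$ with graph in $\mathcal C$. Here $\pi M'(I+J)$ is a map of $E$, and it equals $M|_E$ when $M'=M$.

*Step 2: a quantized feedback.* Consider words $w$ with the same delays as $\bar w$. Choose $r>0$ and a bounded neighbourhood $\mathcal O$ of $f$ with the following property. For all plants in $\mathcal O$, the pair $(p,w)$ is interior and $DG_w(p)\in\mathcal M$ whenever $p\in B(\bar p,r)$ and each input of $w$ is within $r$ of the corresponding input of $\bar w$. Enlarge $L$ so that it is valid throughout $\mathcal O$.

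By regularity and the implicit function theorem, there is $r_1\in(0,r/2]$ such that each $z\in B(\bar p,2r_1)$ satisfies $G_{w(z)}(z)=\bar p$, for the plant $f$ and some word $w(z)$. This word has first input $\bar v_1$, and its other inputs are within $r/2$ of those of $\bar w$.

Let $V$ be $\mu_0$-dense with $\mu_0\le r/2$. Round the inputs of $w(z)$ to nearest points of $V$ by a fixed rule, obtaining $\hat w(z)$. Its first input $\hat v$ does not depend on $z$. Put $B=B(\bar p,r_1)$. By uniform continuity, we can shrink $\mathcal O$ and $\mu_0$ and choose $\varepsilon_0\le r_1/L$ so that, for all plants in $\mathcal O$,
$$p\in B,\ \ |z-p|\le L\varepsilon_0\quad\Longrightarrow\quad G_{\hat w(z)}(p)\in B. \tag{8}$$

*Step 3: counting runs.* Suppose that a plant in $\mathcal O$ has an $\varepsilon_0$-model with $Q$ states and branching at most $d$. For each $p\in\Delta=(\bar p+E)\cap B$ we build a run of $S(\Sigma)$ and a related run of the model. Start from $(F_{\hat v}(p),\hat v)$ and a related initial state, and proceed in rounds of $k$ transitions.

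At the start of a round the held input is $\hat v$ and the refresh point is in $B$. Let $z$ be the image under $F_{\hat v}^{-1}$ of the last entry of the current symbolic output. It is within $L\varepsilon_0$ of the refresh point. Execute $\hat w(z)$, choosing $\hat v$ as the new input in the last transition, and match every transition by condition (c). By Step 2 the run stays in $X$, and the next round starts in the same situation.

The word of a round depends only on the symbolic state at its start. Hence at most $Qd^{kl}$ different symbolic runs occur in $l$ rounds.

*Step 4: volume.* Fix one of these runs, and let $A$ be the closure of the set of $p\in\Delta$ that produce it. These points share the words $w_1,\dots,w_l$. With $\Phi_i=G_{w_1\cdots w_i}$ and $\Phi_0$ the identity, (8) gives $\Phi_i(A)\subseteq B$ for all $i\le l$. Since $B$ and $\mathcal M$ are convex, for $p,p'\in A$ we have
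$$\Phi_i(p)-\Phi_i(p')=M_i'\big(\Phi_{i-1}(p)-\Phi_{i-1}(p')\big)\quad\text{for some }M_i'\in\mathcal M.$$
By (7), these differences stay in $\mathcal C\setminus\{0\}$ if $p\ne p'$. Thus $\pi\Phi_l$ is injective on $A$.

Similarly, for $p\in A$ each space $D\Phi_i(p)E$ is a graph over $E$ contained in $\mathcal C$. By (7), the Jacobian of $\pi\Phi_l$ along $E$ is at least $\Gamma^l$. The area formula gives $\Gamma^l\operatorname{vol}A\le\operatorname{vol}\pi B$, where volumes have dimension $\dim E$. Summing over the symbolic runs,
$$0<\operatorname{vol}\Delta\le Q\,(d^k/\Gamma)^l\operatorname{vol}\pi B.$$
This fails for large $l$. Finally, an $\varepsilon$-model with $\varepsilon\le\varepsilon_0$ is also an $\varepsilon_0$-model. ∎

It remains to produce regular cycles with exponents close to $h$. A *complete trajectory* in $(X',U')$ is a sequence $(p_t,a_t)_{t\in\mathbb Z}$ such that $p_t=G_{a_t}(p_{t-1})$ and $(p_{t-1},a_t)$ lies in $(X',U')$ for all $t$. Its *stretches* are the pairs $(p_s,a_{s+1}\cdots a_t)$.

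We use two results from ergodic theory. Let $\theta$ be a homeomorphism of a nonempty compact metric space $\Omega$, and let $\mathcal A_k(\omega)$ be a continuous cocycle of invertible matrices over $\theta$.

- **(E1)** [13, Theorem A.3] The number $\lim_k\frac1k\log\max_\omega|\mathcal A_k(\omega)|$ is the top Lyapunov exponent of some ergodic invariant probability measure.
- **(E2)** (Oseledets, see [14]) For an ergodic measure with top exponent $\chi$, there are almost everywhere measurable projections $\Pi(\omega)$ with $\mathcal A_k(\omega)\Pi(\omega)=\Pi(\theta^k\omega)\mathcal A_k(\omega)$. On the nonzero space $\operatorname{im}\Pi(\omega)$, the least expansion of $\mathcal A_k(\omega)$ grows at exponential rate $\chi$. On $\ker\Pi(\omega)$ its norm grows at a strictly smaller rate.

**Lemma 6.3.** *Let $X'$ and $U'$ be compact, and let $\gamma<h(X',U')$ be real. There are a complete trajectory in $(X',U')$ and integers $k_i\to\infty$ such that:*

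- *(i) $(p_{t+k_i},a_{t+k_i})\to(p_t,a_t)$ for every $t$;*
- *(ii) for any matrices $P_i\to I$, we have $\varrho\big(P_i\,DG_{a_1\cdots a_{k_i}}(p_0)\big)>e^{\gamma k_i}$ for all large $i$;*
- *(iii) either $p_{-1}\ne p_0$, or $p_t=p_0$ for all $t$.*

*Proof.* Let $\Omega$ be the space of complete trajectories in $(X',U')$, which is compact in the product topology, and let $\theta$ be the shift. Since $h(X',U')>-\infty$, there are arbitrarily long pairs in $(X',U')$. A diagonal argument then shows that $\Omega$ is nonempty. Put $\mathcal A_k(\omega)=\wedge DG_{a_1\cdots a_k}(p_0)$, and let $\chi$ be the number in (E1).

We first show that $\chi=h(X',U')$. Clearly $\chi\le h(X',U')$. Given $\chi'>\chi$, choose $T$ with $\max|\mathcal A_T|<e^{\chi'T}$. For some $J$, the same strict bound holds for every block of $T$ letters that is preceded and followed by $J$ letters in a pair lying in $(X',U')$. Otherwise a diagonal limit would violate the bound on $\Omega$. Cutting long pairs into blocks gives $m_k=O(e^{\chi'k})$, as required.

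Take the measure in (E1). Poincaré recurrence, applied to the measurable map $\omega\mapsto(\omega,\Pi(\omega))$, shows that almost every $\omega$ admits $k_i\to\infty$ with
$$\theta^{k_i}\omega\to\omega,\qquad \Pi(\theta^{k_i}\omega)\to\Pi(\omega)=:\Pi.$$
If the event $p_{-1}\ne p_0$ has positive measure, choose such an $\omega$ in it. Otherwise $p_t$ is almost surely constant in $t$, and we choose $\omega$ with this property. This gives (i) and (iii).

For (ii), fix $\gamma'\in(\gamma,\chi)$ and let $\mathcal K=\{\xi:|\xi-\Pi\xi|\le|\Pi\xi|\}$. For nonzero $\xi\in\mathcal K$, put $\zeta=\mathcal A_{k_i}(\omega)\Pi\xi$. By (E2), for large $i$ and uniformly in $\xi$,
$$|\zeta|\ge e^{\gamma'k_i}|\Pi\xi|,\qquad \mathcal A_{k_i}(\omega)\xi=\zeta+o(|\zeta|),\qquad \Pi\zeta=\zeta+o(|\zeta|).$$
The last estimate holds because $\zeta\in\operatorname{im}\Pi(\theta^{k_i}\omega)$. Since $\wedge P_i\to I$, the matrix $(\wedge P_i)\mathcal A_{k_i}(\omega)$ maps $\mathcal K$ into itself for large $i$, and multiplies $|\Pi\xi|$ by at least $\frac12e^{\gamma'k_i}$. By iteration, its spectral radius is at least $\frac12e^{\gamma'k_i}>e^{\gamma k_i}$. ∎

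Let $\varphi$ be a compactly supported $C^1$ vector field, and let $\xi:[0,t_1]\to\mathbb R^n$ be one of its solutions, with transition matrix $\Phi$. Replacing $\varphi$ by $\varphi+b\psi$ moves the endpoint, at $b=0$, with velocity
$$\int_0^{t_1}\Phi(t_1,t)\,\psi(\xi(t))\,dt. \tag{9}$$
We call the arc $\xi$ *steerable* if (9) takes every value in $\mathbb R^n$ as $\psi$ ranges over the compactly supported $C^1$ fields.

**Lemma 6.4.** *If $\xi(0)\ne\xi(t_1)$, the arc is steerable. If $\xi(0)=\xi(t_1)$, it becomes steerable after an arbitrarily $C^1$-small, compactly supported change of $\varphi$ that keeps $\xi$ as a solution.*

*Proof.* Suppose that the arc is not steerable. Then some nonzero row solution of $\dot\lambda=-\lambda D\varphi(\xi)$ satisfies $\int\lambda\,\psi(\xi)\,dt=0$ for all the above $\psi$, and by approximation for all continuous $\psi$. Taking $\psi=D\zeta\,\varphi-D\varphi\,\zeta$ gives
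$$\lambda(t_1)\zeta(\xi(t_1))=\lambda(0)\zeta(\xi(0))$$
for every $C^1$ field $\zeta$. This is impossible if the endpoints differ.

If they coincide, we obtain $\lambda(t_1)=\lambda(0)=\lambda(t_1)\Phi(t_1,0)$. The product $\lambda\,\varphi(\xi)$ is constant in time, and the choice $\psi=\varphi$ shows that it vanishes. Thus a closed arc that is not steerable has $1$ as an eigenvalue of the map induced by $\Phi(t_1,0)$ on $\mathbb R^n/\mathbb R\varphi(\xi(0))$.

The range of a closed arc is a point or an embedded $C^2$ circle, so the nearest-point projection $R$ onto it is $C^1$ nearby. Choose a compactly supported $C^1$ field $\psi_0$ equal to $x-R(x)$ near this range. It vanishes along $\xi$, and $D\psi_0(\xi(t))$ is the identity modulo $\varphi(\xi(t))$. Replacing $\varphi$ by $\varphi+\kappa\psi_0$ therefore keeps $\xi$ and multiplies the induced map by $e^{\kappa t_1}$. For small $\kappa\ne0$, the result does not have the eigenvalue $1$. ∎

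**Proposition 6.5.** *Let $f\in\mathcal P$ have expansion rate $h$, and let $\gamma<h$ be real. Every neighbourhood of $f$ contains a plant with a regular cycle of exponent greater than $\gamma$.*

*Proof. Step 1: moving inside.* Fix interior points $x^\circ\in X$ and $u^\circ\in U$. For $0<s<1$ put
$$f_s(x,u)=s\,f\Big(x^\circ+\frac{x-x^\circ}s,\ u^\circ+\frac{u-u^\circ}s\Big).$$
Then $f_s\to f$ as $s\to1$. The contractions by $s$ about $x^\circ$ and $u^\circ$ carry solutions of $f$ to solutions of $f_s$ with the same transition matrices. They carry $X$ and $U$ into their interiors. Replacing $f$ by $f_s$, we may assume that $h(X',U')>\gamma$ for some compact $X'\subset\operatorname{int}X$ and $U'\subset\operatorname{int}U$. We apply Lemma 6.3 to these sets.

*Step 2: closing.* We claim that there are $k\ge2$ and a field $\varphi_k$, as $C^1$-close to $f(\cdot,v_k)$ as desired, with the following property. Put $\varphi_t=f(\cdot,v_t)$ for $1\le t<k$, and follow $\varphi_1,\dots,\varphi_k$ from $p_0$ for the times $N_1\tau,\dots,N_k\tau$. Then the curve returns to $p_0$, its samples lie in $\operatorname{int}X$, its last arc is steerable, and its transition matrix $M$ satisfies $\varrho(M)>e^{\gamma k}$.

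Suppose first that $p_{-1}\ne p_0$. By Lemma 6.4 there are fields $\psi^1,\dots,\psi^n$ whose velocities (9), along the arc from $p_{-1}$ to $p_0$, are independent. Let $\Psi(p,v,b)$ be the state reached from $p$ in time $N_0\tau$ under $f(\cdot,v)+\sum_lb_l\psi^l$. Then $\Psi(p_{-1},v_0,0)=p_0$, and $\partial_b\Psi$ is invertible there.

By Lemma 6.3(i), $N_{k_i}=N_0$ for large $i$, and the implicit function theorem gives $b^i\to0$ with $\Psi(p_{k_i-1},v_{k_i},b^i)=p_0$. The derivative $\partial_b\Psi$ remains invertible at these points, so the modified last arc is steerable. Its samples converge to points of $X'$. Its transition matrix is the original one multiplied on the left by some $P_i\to I$. By Lemma 6.3(ii), the claim holds with $k=k_i$ for large $i$.

Suppose next that $p_t$ is constant. The curve is then already closed. Fix $k=k_i$ so large that Lemma 6.3(ii) holds with $P_i=I$, and apply Lemma 6.4 to the last arc. A small enough change preserves the strict inequality $\varrho(M)>e^{\gamma k}$. This proves the claim.

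*Step 3: realizing the fields by one plant.* Traverse the closed curve $n$ times, repeating the first $k$ values of $\varphi_t,v_t,N_t$ periodically over $t\in[1;nk]$. For $l\in[1;n]$, choose a field $\psi_{lk}$ whose velocity (9) along the last arc is $M^{l-n}e_l$, where $e_l$ is the $l$-th coordinate vector. Put $\psi_t=0$ for all other $t$.

Choose pairwise distinct points $v_t'\in\operatorname{int}U$ close to $v_t$. Choose smooth functions $\beta_t:\mathbb R^m\to[0,1]$, equal to $1$ near $v_t'$, with small disjoint supports. Define
$$g(x,u)=f(x,u)+\sum_{t=1}^{nk}\beta_t(u)\big[\varphi_t(x)+(u-v_t')_1\,\psi_t(x)-f(x,u)\big],$$
where $(\cdot)_1$ denotes the first coordinate. Then $g\in\mathcal P$. The norm (2) involves no derivative in $u$. Hence $\|g-f\|$ is as small as desired if we choose first $\varphi_k$, then the $v_t'$, and then the supports.

Since $g(\cdot,v_t')=\varphi_t$, the point $p_0$ and the letters $(v_t',N_t)$ form a cycle of $g$. Its transition matrix is $M^n$, so its exponent exceeds $\gamma$. The derivative of its endpoint with respect to the first coordinate of input number $lk\ge2$ is $M^{n-l}M^{l-n}e_l=e_l$. The cycle is therefore regular. ∎

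We are now in a position to prove the second main result.

**Theorem 6.6.** *There is a set $\mathcal G\subseteq\mathcal P$, open and dense for the norm (2), such that each $f\in\mathcal G$ admits $\mu_0,\varepsilon_0>0$ with*
$$\lceil e^h\rceil\ \le\ d_{\min}(V,\varepsilon)\ \le\ \lfloor e^h\rfloor+1 \tag{10}$$
*for every finite $\mu_0$-dense $V\subset U$ and every $\varepsilon\le\varepsilon_0$. If $e^h$ is not an integer, then $d_{\min}(V,\varepsilon)=\lceil e^h\rceil$.*

*Proof.* The upper bound holds for every plant, by Theorem 5.3 and $h(X,V)\le h$. Let $\mathcal G$ be the interior of the set of plants that satisfy the conclusion. We show that $\mathcal G$ meets every nonempty bounded open set $\mathcal W$.

The integer $\lceil e^h\rceil$ is bounded on $\mathcal W$, so it attains its maximum $C$ at some $f\in\mathcal W$. If $C\le1$, then $\mathcal W\subseteq\mathcal G$, because every model has branching at least one.

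Otherwise $\log(C-1)$ is smaller than the expansion rate of $f$. Proposition 6.5 gives $g\in\mathcal W$ with a regular cycle of exponent greater than $\log(C-1)$. By Proposition 6.2, we have $d_{\min}(V,\varepsilon)\ge C$ on a neighbourhood of $g$ in $\mathcal W$, for all sufficiently dense $V$ and small $\varepsilon$. Since $C\ge\lceil e^h\rceil$ on that neighbourhood, $g\in\mathcal G$. ∎

For a given plant, genericity can be replaced by controllability of the linearizations. Let $h^\circ$ be the supremum of $h(X',U')$ over compact $X'\subset\operatorname{int}X$ and $U'\subset\operatorname{int}U$.

**Theorem 6.7.** *Suppose that every complete trajectory in $(\operatorname{int}X,\operatorname{int}U)$ has a regular stretch. Then $d_{\min}(V,\varepsilon)\ge\lceil e^{h^\circ}\rceil$ for all sufficiently dense finite $V$ and all sufficiently small $\varepsilon$.*

*Proof.* We may assume that $d=\lceil e^{h^\circ}\rceil-1\ge1$. Choose compact subsets $X',U'$ of the interiors with $h(X',U')>\log d$, and apply Lemma 6.3 with $\gamma=\log d$. Regularity is an open condition, and it persists when a stretch is extended. By compactness and shift invariance of $\Omega$, there is $K$ such that all stretches of length $K$ of trajectories in $\Omega$ are regular.

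The stretch from $p_{k_i-K}$ to $p_{k_i}$ converges to the regular stretch from $p_{-K}$ to $p_0$. By the implicit function theorem, a change of size $o(1)$ in its inputs moves its endpoint to $p_0$. For large $i$ this gives a regular cycle of length $k_i$. Its transition matrix is $P_i\,DG_{a_1\cdots a_{k_i}}(p_0)$ with $P_i\to I$, so its exponent exceeds $\log d$. Proposition 6.2 applies. ∎

Under this hypothesis, (10) holds whenever $h^\circ=h$. If $X$ and $U$ are scaled by $s\in(0,1]$ about interior points, then $h$ is nondecreasing in $s$ and $h^\circ$ is its left limit. The two rates thus agree for all but countably many $s$.

## 7. Robust Symbolic Control Design

In the model of Theorem 5.3, each new state is determined by the previous state, the input, the delay and one digit. We replace the static quantizer of [1] by an encoder that sees the plant samples and the applied inputs, and sends the delay and the digit. A controller that knows the initial label can then follow the symbolic state exactly, from packets of $\lceil\log_2(d\,|\mathcal N|)\rceil$ bits.

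Let the specification $\mathcal Q$ be a set of infinite sequences in $\mathbb R^n$ that is $\omega$-regular with respect to a finite partition of $\mathbb R^n$. A run satisfies $\mathcal Q$ if the concatenation of its bursts belongs to $\mathcal Q$. Let $S^\delta(\Sigma)$ be obtained from $S(\Sigma)$ by dropping the restriction to $X$ and allowing any burst within $\delta$ of (3).

**Theorem 7.1.** *Let $d$ and $\varepsilon$ be as in Theorem 5.3, let $\delta=(1+L^{N_{\max}})\varepsilon$, and let $(x_0,v)\in X\times V$. Suppose that:*

- *$B(x,\varepsilon)\subseteq X$ for every entry $x$ of every sequence in $\mathcal Q$;*
- *some strategy with exact knowledge of the past run enforces $\mathcal Q$ on $S^\delta(\Sigma)$ from $B(x_0,\varepsilon)\times\{v\}$.*

*Then there is a finite-state controller, reading only the delays and the digits, with the following property. From $(x_0,v)$, and from every initial state with the same label, the controlled system $S(\Sigma)$ never blocks, and each of its infinite runs stays within $\varepsilon$ of a sequence in $\mathcal Q$.*

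*Proof.* Each transition $q\xrightarrow{u}q'$ of $S_*$ comes from a transition $s\xrightarrow{u}s'$ between related states with the same held inputs. The burst (3) computed from the output of $q$ is within $L^{N_{\max}}\varepsilon$ of the output of $s'$, and hence within $\delta$ of the output of $q'$. The outputs and held inputs along any run of $S_*$ thus form a run of $S^\delta(\Sigma)$.

Apply the given strategy to these runs, starting from the label of $(x_0,v)$. Every output entry that is reached has its $\varepsilon$-ball in $X$. Any related concrete state therefore has successors under all inputs, and by (c) so does the symbolic state. The strategy thus wins the finite game on $S_*$ whose objective is to avoid blocking and to satisfy $\mathcal Q$.

By the Büchi–Landweber theorem [15], a player who wins a finite game with an $\omega$-regular objective can do so with finite memory. Combine such a strategy with the update of the label from the packets. The actual state is always related to its label, so condition (b) gives the conclusion. ∎

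We now let the delays depend on the packet length, as they do in [1]. With bandwidth $B_{\max}>0$, a fixed input set $V$ and sensor packets of $b$ bits,
$$N_{\min}(b)=\Big\lceil\frac{b/B_{\max}+\Delta'}{\tau}\Big\rceil,\qquad N_{\max}(b)=\Big\lceil\frac{b/B_{\max}+\Delta''}{\tau}\Big\rceil,$$
where $0\le\Delta'\le\Delta''$ collect all the other delays. Let $h_0=\tau^{-1}\max_{v\in V}h(X,\{v\})$, computed with $\mathcal N=\{1\}$. This rate involves only the flows under constant inputs.

**Proposition 7.2.** *If $B_{\max}>h_0/\log2$, there is a packet length $b$ with the following property. For every $\varepsilon\in(0,1]$, the NCS with delays $[N_{\min}(b);N_{\max}(b)]$ has a model as in Theorem 5.3 whose delay and digit fit in $b$ bits.*

*Proof.* Choose $h_1$ with $\max\{h_0,0\}<h_1<B_{\max}\log2$. A single letter uses a constant input, and $N_{\min}(b)\to\infty$ as $b\to\infty$. Hence, for large $b$,
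$$e^{h(X,V)}\le m_1\le e^{h_1\tau N_{\max}(b)}=O(e^{h_1b/B_{\max}})=o(2^b).$$
Moreover $|\mathcal N|\le(\Delta''-\Delta')/\tau+2$ for all $b$. So $(\lfloor e^{h(X,V)}\rfloor+1)\,|\mathcal N|\le2^b$ for large $b$. ∎

## 8. Illustrative Examples

Consider first the unicycle of [1],
$$\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2,$$
with $\mathcal N=\{1,2\}$. Its transition matrix is the identity plus a matrix whose only nonzero column is the third one, $(-\Delta x_2,\Delta x_1,0)^\top$, where $\Delta x$ is the net displacement. This is bounded along trajectories in $X$, so $h\le0$. Theorem 5.3 gives branching at most two at every precision, and two-bit packets suffice. The model of [1] has at least $64$ successors for $N=2$, and the quantization $\mu_x=0.02$ used there requires $22$ bits.

Consider next the inverted pendulum
$$\dot x_1=x_2,\qquad\dot x_2=\sin x_1+u,$$
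with the origin interior to $X$ and to $U$. The symmetric part of $\partial_xf$ has eigenvalues $\pm(1+\cos x_1)/2$, and the flow preserves area. Hence $h\le\tau N_{\max}$.

The origin with the word $(0,N_{\max})^3$ is a cycle with exponent $\tau N_{\max}$. It is regular, because the sampled linearization has the distinct eigenvalues $e^{\pm\tau N_{\max}}$ and the input excites both modes. Thus $h=\tau N_{\max}$. For $\tau=0.2$ and $N_{\max}=10$ we have $7<e^h<8$. Theorem 5.3 and Proposition 6.2 give
$$d_{\min}(V,\varepsilon)=8$$
for all sufficiently dense $V$ and small $\varepsilon$. Near the origin, the model of [1] has at least $4^{10}>10^6$ successors for $N=10$.

## 9. Conclusions

We showed that the approximation (1) can be achieved with any branching $d>e^h$ and with a number of transitions of optimal order in $\varepsilon$. For generic plants, at fine precision and input quantization, no input-preserving model has branching below $e^h$. With an encoder and sufficient bandwidth, the resulting controllers use packets whose length does not depend on the precision.

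Three points remain open. The bounds in (10) differ by one when $e^h$ is an integer. Density is proved for the norm (2), which does not control $\partial_uf$. Finally, the constant $c$ obtained in Theorem 5.3 grows exponentially with the block length $T$, so the smaller branching need not give a smaller model at a prescribed precision.
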